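\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\fl}{\mathsf{fl}}
\newcommand{\um}{\mathbf{u}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}

\title{Stable Triangular Inversion for Delta-Rule Linear Transformers with an Optimal $(\frac12+o(1))\log n$ Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delta-rule linear attention layers, such as DeltaNet, Gated DeltaNet and Kimi Delta Attention, invert one $n\times n$ triangular matrix for every chunk of $n$ tokens. Sobczyk et al.\ gave a logarithmically stable algorithm for this task that uses about $2\log_2 n$ matrix products of size $n\times n$. No direct method can use fewer than $\log_2(n-1)$. We show that the structure of the delta rule allows an approximate method to go below this barrier: $\frac12\log_2 n+O(\log\log(n/\epsilon))$ products give the inverse to error $\epsilon$, in floating point arithmetic with $\log_2(1/\epsilon)+O(\log n)$ bits. The guarantee holds for all unit keys, all decay gates and all learning rates in $(0,1]$, and we prove that the constant $\frac12$ is optimal. For learning rates up to $2-\eta$, with $1/n\le\eta\le1$, the optimal leading term is $\frac12\log_2(n/\eta)$. For general unit triangular matrices, we show that the classical fan-in method can be run stably with exactly $\lceil\log_2(n-1)\rceil$ products.
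\end{abstract}

\section{Introduction}

The delta rule is the state update behind DeltaNet \cite{schlag,yang24}, Gated DeltaNet (GDN) \cite{yang25} and Kimi Delta Attention (KDA) \cite{kimi}. These layers are evaluated one chunk of $n$ tokens at a time. Each chunk requires the inverse of a unit lower triangular matrix $A\in\mathbb R^{n\times n}$ with entries
\begin{equation}\label{eq:delta}
A_{ij}=\beta_i\sum_{l=1}^d K_{il}K_{jl}\,\frac{\Gamma_{il}}{\Gamma_{jl}},\qquad i>j.
\end{equation}
The rows of $K\in\mathbb R^{n\times d}$ are the keys and have unit length. The columns of $\Gamma$ hold the cumulative decays, so they are positive and non-increasing. When the learning rates $\beta_i$ lie in $(0,1]$, we follow Sobczyk et al.\ \cite{sob} and call $A$ a \emph{$\Delta$-matrix}. All logarithms are in base two.

Accelerators are built around matrix multiplication, and \cite{sob} therefore compares inversion algorithms by their number of $n\times n$ matrix products and by their numerical stability. Its main algorithm, MXR, combines repeated squaring with the recursion of Bunch and Hopcroft (MBH) \cite{bh}. It uses about $2\log n$ products and is $\polylog(n)$-stable \cite[Theorem 3.1]{sob}, by an argument based on \cite{ddh}. The same paper shows that the Newton--Schulz iteration (NS) needs only $\log(1/\epsilon)+O(\log n)$ bits on $\Delta$-matrices, with $O(\log n)$ products \cite[Theorem 3.2]{sob}.

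Several other recent works address this computation. L.~Zhang et al.\ \cite{lzhang} use a masked, truncated Neumann series with a residual correction, and tune the orders empirically. Park et al.\ \cite{park} combine a short Neumann series with block corrections. Sao \cite{sao} improves the constant $2$ of repeated squaring for general Neumann sums, and E.~Zhang \cite{ezhang} derives an exact error identity for the block recursion.

\begin{table}[htb]
\centering\small
\caption{Inverting $n\times n$ $\Delta$-matrices to relative error $\epsilon$.}\label{tab:summary}
\begin{tabular}{llll}
\hline
Method & \# MatMuls & Bits of precision & Refs.\\
\hline\hline
MBH, MXR & $\approx2\log n$ & $\log(1/\epsilon)+\polylog(n)$ & \cite{sob}\\
Newton--Schulz (NS) & $O(\log n)$ & $\log(1/\epsilon)+O(\log n)$ & \cite{sob}\\
Matrix fan-in (MFI) & $\lceil\log(n-1)\rceil$ & $\log(1/\epsilon)+O(\log n)$ & \cite{sb}, Thm.~\ref{thm:mfi}\\
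Matrix wavefront (MWF) & $\frac12\log n+O(\log\log(n/\epsilon))$ & $\log(1/\epsilon)+O(\log n)$ & Thm.~\ref{thm:main}\\
\hline
Any direct method & $\ge\lceil\log(n-1)\rceil$ & unlimited & Thm.~\ref{thm:lower}\\
Any method & $\ge\frac12\log n+\frac12\log\log(1/\epsilon)-O(1)$ & unlimited & Thm.~\ref{thm:lower}\\
\hline
\end{tabular}
\end{table}

\subsection{Motivation and Contributions}

The inverse of $A$ is a polynomial of degree $n-1$ in its entries, and a matrix product at most doubles the degree. A \emph{direct} method, one that is exact in exact arithmetic, thus needs $\log(n-1)$ products. We know of no earlier algorithm that goes below this count with a worst-case accuracy guarantee on $\Delta$-matrices. Floating point algorithms only return approximations, however, so the degree argument does not settle how many products are needed. We determine this number up to lower-order terms (see Table~\ref{tab:summary}).

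\begin{description}
\item[Below the degree barrier:] Our main result, Theorem~\ref{thm:main}, inverts every $\Delta$-matrix with $\frac12\log n+O(\log\log(n/\epsilon))$ products. Compared with the guarantee for MXR, the leading term is four times smaller, and the precision overhead drops from $\polylog(n)$ to $O(\log n)$ bits.
\item[Optimality:] Theorem~\ref{thm:lower} shows that the constant $\frac12$ cannot be improved. Both bounds extend to learning rates up to $2-\eta$, a range used for state tracking \cite{grazzi}, where the leading term becomes $\frac12\log(n/\eta)$.
\item[General triangular matrices:] Theorem~\ref{thm:mfi} gives a fully stable inverse of any unit triangular matrix with $\lceil\log(n-1)\rceil$ products. The method is the fan-in algorithm of Sameh and Brent, whose stability is classical \cite{sb,higham95}. Our part here is to execute each round as one product, and to analyze the block version that the main algorithm calls.
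\end{description}

The main algorithm works with the $w\times w$ diagonal blocks of the resolvent $(I+\tau A)^{-1}$. These are easy to compute when $\tau w$ is small, and they lead to $A^{-1}$ when $\tau\approx1$ and $w\approx n$. Multiplying either parameter by $r$ costs about $\log r$ products. We show that multiplying \emph{both} by $r$ still costs only $\log r+O(1)$ products. Starting from $\tau\approx n^{-1/2}$ and $w\approx n^{1/2}$ then gives the constant $\frac12$.

Some of the tools are borrowed. Ordering a grid by antidiagonals is Lamport's wavefront schedule \cite{lamport}. Embedding many small products in a large one through progression-free sets is a known construction \cite{ss,rs,ab}. Square-root savings for dissipative dynamics are known in quantum computing as fast-forwarding \cite{gss,hj}, recently also for noncommuting operators \cite{fqsp}. Those results concern quantum algorithms, which act on an enlarged space, whereas we count rounded products of the original size $n$.

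The results are theoretical. The constants of MWF are large, and at the chunk sizes in use today it simply calls MFI, which takes $7$ products for $n=128$. We make no claim about running times or about half-precision accuracy on hardware.

\section{Preliminaries}

\subsection{Floating point model and cost}\label{sec:model}

Throughout, $n\ge4$, $\|\cdot\|$ is the spectral norm, and $\kappa(A)=\|A\|\|A^{-1}\|$. An \emph{algorithm} is a fixed sequence of $n\times n$ matrix products and \emph{linear operations}. A linear operation copies a number, writes a constant, adds two numbers, or multiplies a number by a constant. Constants are precomputed and do not depend on the input matrix. The product-based algorithms of \cite{sob} have this form. Two numbers that depend on the input are multiplied only inside a matrix product, so the number of products also bounds the multiplicative depth of the entire computation.

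We use the rounding model of \cite{sob}, with $t$ bits, unit roundoff $\um=2^{-t}$, and no overflow or underflow. Scalar operations and stored constants have relative error at most $\um$. Copying, negating and zeroing are exact. For a constant $C\ge1$, the computed product of two $n\times n$ matrices satisfies
\begin{equation}\label{eq:mm}
\|\fl(UV)-UV\|\le\um\,n^C\|U\|\|V\|.
\end{equation}

\subsection{Numerical stability}

In the terminology of \cite{sob}, an inversion algorithm is \emph{$f$-stable} if, for small $\um$, its output $X$ satisfies
\[
\|X-A^{-1}\|\le n^{O(1)}\kappa(A)^f\,\um\,\|A^{-1}\|.
\]
It is fully stable if $f=O(1)$, and logarithmically stable if $f=\polylog(n)$. A unit triangular matrix has $\|A^{-1}\|\ge1$, so an absolute error $\epsilon$ is also a relative error $\epsilon$.

We call a matrix $T$ \emph{tame} if $\|T\|,\|T^{-1}\|\le n^{O(1)}$. When a lemma uses this notation, the exponents in its conclusion depend only on $C$ and on the exponents in its hypotheses. A parameter is \emph{small} if it is at most $n^{-c}$, for a large enough constant $c$ that depends on the same data. We will use that zeroing entries never increases the Frobenius norm, and hence increases the spectral norm by a factor of at most $\sqrt n$.

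\subsection{Triangular matrices and their resolvents}

The analysis uses only the following property of $\Delta$-matrices.

\begin{definition}
For $\eta\in(0,1]$, let $\cD(n,\eta)$ be the set of $n\times n$ matrices $A=I+\diag(\beta)L$, where $0<\beta_i\le2-\eta$ and $L$ is the strictly lower triangular part of a positive semidefinite matrix $G$ with unit diagonal.
\end{definition}

A $w\times w$ diagonal block of a matrix in $\cD(n,\eta)$ belongs to $\cD(w,\eta)$.

\begin{proposition}\label{prop:class}
If $0<\beta_i\le2-\eta$ for all $i$, the matrix of Eq.~\eqref{eq:delta} belongs to $\cD(n,\eta)$. In particular, every $\Delta$-matrix belongs to $\cD(n,1)$.
\end{proposition}
\begin{proof}
Let $f_i\in L^2(\mathbb R_+;\mathbb R^d)$ have $l$-th coordinate $(K_{il}/\Gamma_{il})\,\mathbf 1_{[0,\Gamma_{il}^2]}$. For $i\ge j$ we have $\Gamma_{il}\le\Gamma_{jl}$, so $\langle f_i,f_j\rangle=\sum_lK_{il}K_{jl}\Gamma_{il}/\Gamma_{jl}$. Take $G$ to be the Gram matrix of the $f_i$.
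\end{proof}

It is shown in \cite{sob} that the entries of the inverse of a $\Delta$-matrix are bounded by one. We need to control all powers of the resolvent. The starting point is the energy inequality familiar from the convergence proof of successive over-relaxation.

\begin{proposition}\label{prop:power}
Let $A\in\cD(n,\eta)$, $\tau>0$, and $Y=Y(\tau):=(I+\tau A)^{-1}$. Then
\begin{equation}\label{eq:power}
\|Y^j\|\le4n\,(1+\eta\tau/2)^{-j}\quad(j\ge0),\qquad A^{-1}=\tau\sum_{j\ge1}Y^j.
\end{equation}
Moreover, $\|A\|\le2n$ and $\|A^{-1}\|\le8n/\eta$. These statements hold for every $n\ge1$.
\end{proposition}
\begin{proof}
Put $B=\diag(\beta)$, $\rho=(1+\eta\tau/2)^{-1}$ and $\widehat A=B^{-1/2}AB^{1/2}=I+B^{1/2}LB^{1/2}$. Then
\[
\widehat A+\widehat A^\top=2I-B+B^{1/2}GB^{1/2}\succeq\eta I,
\]
so $\|(I+\tau\widehat A)^{-1}\|\le\rho$. Since $Y^jB=B^{1/2}(I+\tau\widehat A)^{-j}B^{1/2}$, we get $\|Y^jB\|\le2\rho^j$. The entries of $L$ lie in $[-1,1]$, which gives $\|L\|\le n$ and $\|A\|\le2n$.

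The identity $Y^j(I+\tau A)=Y^{j-1}$ reads $(1+\tau)Y^j=Y^{j-1}-\tau Y^jBL$. By induction on $j$,
\[
\|Y^j\|\le\frac{4n\rho^{j-1}+2\tau n\rho^j}{1+\tau}=4n\rho^j\,\frac{1+\eta\tau/2+\tau/2}{1+\tau}\le4n\rho^j.
\]
Finally, $\sum_{j\ge1}Y^j=(Y^{-1}-I)^{-1}=(\tau A)^{-1}$, and $\tau\sum_{j\ge1}4n\rho^j=8n/\eta$.
\end{proof}

\section{Analysis of methods}

We first analyze the fan-in method. We then show how to run it on many small matrices at once, and use it as a subroutine of the wavefront algorithm.

\subsection{Fan-in with one product per round (MFI)}

Suppose that every index has been assigned a \emph{level} in $\{1,\dots,h\}$. Levels may be empty. A matrix $N$ is \emph{graded} if $N_{ij}=0$ unless the level of $i$ exceeds the level of $j$. A strictly lower triangular matrix is graded when index $i$ has level $i$.

Algorithm~\ref{alg:mfi} inverts $M=I+N$ for graded $N$. The inverse is a product of $h-1$ elementary factors, which are multiplied in pairs as in \cite{sb}. The factors differ from the identity in disjoint sets of columns. They can therefore all be stored in one matrix $H$, and a whole round takes one product.

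\begin{algorithm}[htb]
\caption{MFI$(I+N)$, for $N$ graded with $h$ levels}\label{alg:mfi}
\begin{algorithmic}[1]
\State $H\gets-N$, \ $b\gets1$
\While{$b<h-1$}
\State cut the levels into consecutive groups of $b$ levels, numbered $1,2,\dots$
\State $E\gets$ the entries of $H$ with row in group $2a$ and column in group $2a-1$ for some $a$; zero elsewhere
\State $H\gets$ graded part of $H+H\cdot E$, \ $b\gets2b$
\EndWhile
\State \Return $I+H$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mfi}
Let $M=I+N$ have size $p$, where $N$ is graded with $h\ge2$ levels, and let $\kappa=\kappa(M)$. Suppose that each iteration executed so far has replaced $H$ by $H+HE+F$, for some graded $F$ with $\|F\|\le\varphi\le1/(96h\kappa^2)$. Then the current iterate satisfies $\|H\|_F\le8\kappa\sqrt p$. After the last iteration,
\[
\|I+H-M^{-1}\|\le48h\kappa\|M^{-1}\|\varphi.
\]
In particular, the algorithm is direct.
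\end{lemma}
\begin{proof}
See Appendix~\ref{app:mfi}.
\end{proof}

\begin{theorem}\label{thm:mfi}
Let $A$ be any $n\times n$ unit lower triangular floating point matrix, and let $\kappa=\kappa(A)$. If $\um\le2^{-15}n^{-C-5/2}\kappa^{-4}$, then Algorithm~\ref{alg:mfi} uses $\lceil\log(n-1)\rceil$ products and returns $X$ with
\[
\|X-A^{-1}\|\le2^{14}n^{C+5/2}\kappa^3\,\um\,\|A^{-1}\|.
\]
\end{theorem}
\begin{proof}
Suppose an iteration starts with $\|H\|_F\le\xi:=8\kappa\sqrt n$, so that $\|E\|_F\le\xi$ too. In the Frobenius norm, the product has error at most $\um n^{C+1/2}\xi^2$, and the addition has error at most $3\um\xi^2$. Taking the graded part does not increase the total, because $H+HE$ is graded. Hence $\|F\|\le\varphi:=256\,\um n^{C+3/2}\kappa^2\le1/(96n\kappa^2)$. By induction on the iterations, Lemma~\ref{lem:mfi} applies throughout, with $h=p=n$.
\end{proof}

\begin{description}
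\item[Complexity (MFI):] $\lceil\log(h-1)\rceil$ matrix products, with $O(n^2)$ linear operations per product.
\end{description}

\subsection{Batched merging and refinement (MRG and NS)}

A block diagonal layout fits $n/p$ products of size $p$ into one product of size $n$. We need more room than this, and obtain it from the following known construction \cite{ss,rs,ab}.

\begin{lemma}\label{lem:pack}
If $1\le q\le(n/(3p))^{3/2}$, then $q$ independent products of square matrices of size at most $p$ can be computed by copying and one $n\times n$ product. If all factors have norm at most $\xi$, each result has error at most $\um n^{C+2}\xi^2$.
\end{lemma}
\begin{proof}
Let $s=3^k$ be the largest power of three with $sp\le n$. Let $\Sigma$ be the set of the $2^k$ integers in $[0,s)$ whose ternary digits are $0$ or $1$. Adding two elements of $\Sigma$ produces no carries. For $\sigma,\sigma_1,\sigma_2\in\Sigma$, the congruence $\sigma_1+\sigma_2\equiv2\sigma\pmod s$ therefore forces $\sigma_1=\sigma_2=\sigma$.

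Since $6^k\ge s^{3/2}\ge q$, we can label the products as $U_{x,\sigma}V_{x,\sigma}$ with $(x,\sigma)\in\mathbb Z_s\times\Sigma$, padding with zeros. Place $U_{x,\sigma}$ in block $(x,x+\sigma)$ of a matrix $U$, and $V_{x,\sigma}$ in block $(x+\sigma,x+2\sigma)$ of a matrix $V$. By the property of $\Sigma$, block $(x,x+2\sigma)$ of $UV$ equals $U_{x,\sigma}V_{x,\sigma}$. Summing over $\sigma$ gives $\|U\|,\|V\|\le|\Sigma|\xi\le n\xi$, and \eqref{eq:mm} gives the error bound.
\end{proof}

A \emph{batch} is either a single $n\times n$ matrix or a family of $q$ matrices of size at most $p$ as in Lemma~\ref{lem:pack}. The next two routines process all members of a batch in lockstep, and their hypotheses are understood to hold uniformly over the batch.

The first routine merges known inverses of diagonal blocks. Let $T=D+N$, where $N$ is graded and $D_{ij}=0$ unless $i$ and $j$ have the same level. Given $X\approx D^{-1}$, define
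\[
\mathrm{MRG}(T,X):=\mathrm{MFI}\big(I+\text{graded part of }X\cdot N\big)\cdot X.
\]

\begin{lemma}\label{lem:merge}
Consider a batch of such matrices with $2\le h\le n$ levels, in which $T$ and $D$ are tame. Let $\um\le\delta$, with $\delta$ small. Suppose that $T$ is stored with error $n^{O(1)}\delta$ and that $\|X-D^{-1}\|\le n^{O(1)}\delta$. Then MRG returns each $T^{-1}$ with error $n^{O(1)}\delta$, using at most $\lceil\log h\rceil+2$ products in total.
\end{lemma}
\begin{proof}
The matrix $M=D^{-1}T$ is tame, and $M-I=D^{-1}N$ is graded. The computed argument $\widetilde M$ of MFI thus satisfies $\|\widetilde M-M\|\le n^{O(1)}\delta$. As $\delta$ is small, $\widetilde M$ is tame and
\[
\|\widetilde M^{-1}-M^{-1}\|\le2\|M^{-1}\|^2\|\widetilde M-M\|\le n^{O(1)}\delta.
\]
Apply Lemma~\ref{lem:mfi} to all the matrices $\widetilde M$ simultaneously, by induction on the iterations. If all current iterates obey the norm bound of that lemma, then by Lemma~\ref{lem:pack} the next iteration has error at most $\varphi=n^{O(1)}\um$, with the same $\varphi$ at every iteration. This is within the range allowed by Lemma~\ref{lem:mfi}, so the induction continues. MFI therefore returns $\widetilde M^{-1}$ with error $n^{O(1)}\um$, and the last product gives $M^{-1}D^{-1}=T^{-1}$ with error $n^{O(1)}\delta$.
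\end{proof}

The second routine, $\mathrm{NS}(T,X_0,k)$, performs $k$ Newton--Schulz steps $X\gets2X-X(TX)$ from $X_0$. We use it to keep errors from compounding, through the following standard estimate.

\begin{lemma}\label{lem:ns}
Consider a batch of tame matrices $T$ stored with error $n^{O(1)}\um$, where $\um$ is small. If $\|I-TX_0\|\le\theta\le\frac14$, then $\mathrm{NS}(T,X_0,k)$ uses $2k$ products and returns each $T^{-1}$ with error $n^{O(1)}\big((2\theta)^{2^k}+\um\big)$. The exponent does not depend on $k$.
\end{lemma}
\begin{proof}
Let $\theta_k$ be the largest value of $\|I-TX_k\|$ in the batch. While $\theta_k\le\frac12$, we have $\|X_k\|\le2\|T^{-1}\|$. An exact step squares the residual, so $\theta_{k+1}\le\theta_k^2+\nu\le2\max\{\theta_k^2,\nu\}$ for some $\nu=n^{O(1)}\um\le\frac14$. By induction, $\theta_k\le\max\{\frac12(2\theta)^{2^k},2\nu\}\le\frac12$. Finally, $\|X_k-T^{-1}\|\le\|T^{-1}\|\theta_k$.
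\end{proof}

\subsection{A wavefront algorithm (MWF)}

Let $A\in\cD(n,\eta)$. Write $\cP_w$ for the partition of $\{1,\dots,n\}$ into consecutive intervals of length $w$, of which the last may be shorter. For an interval $\omega$, let $A_\omega$ be the corresponding diagonal block, and let $Y_\omega(\tau)=(I+\tau A_\omega)^{-1}$. Let $S_J$ be the $J\times J$ matrix with ones on the first subdiagonal. The matrix of $J$ backward Euler steps for $x'=-A_\omega x$, and its inverse, are
\begin{equation}\label{eq:T}
T_\omega(\tau,J):=I_J\otimes(I+\tau A_\omega)-S_J\otimes I,
\qquad
T_\omega(\tau,J)^{-1}=\sum_{j=1}^JS_J^{j-1}\otimes Y_\omega(\tau)^j.
\end{equation}
For a matrix $Z$ with this block structure, $Z_{[j]}$ denotes the block in position $(j,1)$. For the inverse in \eqref{eq:T}, this block is $Y_\omega(\tau)^j$.

Fix an integer $\lambda=\Theta(\log n)$. The algorithm maintains approximations $X_\omega\approx T_\omega(\tau,\lambda)^{-1}$ for all $\omega\in\cP_w$. A \emph{stage} replaces $(\tau,w)$ by $(r\tau,rw)$, for an integer $r\ge2$. It first enlarges both the interval and the number of Euler steps. The next lemma shows that this needs only $O(r)$ levels.

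\begin{lemma}\label{lem:wave}
Let $\Omega\in\cP_{rw}$. The indices of $T=T_\Omega(\tau,4r\lambda)$ can be assigned to $5r-1$ levels so that $T=D+N$, where $N$ is graded and $D$ is a direct sum of matrices $T_\omega(\tau,\lambda)$, $\omega\in\cP_w$, each lying within one level.
\end{lemma}
\begin{proof}
Let $\omega_1<\omega_2<\cdots$ be the intervals of $\cP_w$ inside $\Omega$. There are at most $r$ of them. An index of $T$ is a pair $(j,i)$ with $1\le j\le4r\lambda$ and $i\in\Omega$. Put it in \emph{tile} $(a,b)$ if $\lceil j/\lambda\rceil=a$ and $i\in\omega_b$, and give it the level $a+b-1\le5r-1$.

The diagonal block of $T$ on tile $(a,b)$ is $T_{\omega_b}(\tau,\lambda)$. Let $D$ consist of these blocks. The entry of $T$ in row $(j,i)$ and column $(j',i')$ vanishes unless $j\ge j'$ and $i\ge i'$. A nonzero entry with row in tile $(a,b)$ and column in a different tile $(a',b')$ thus has $a\ge a'$ and $b\ge b'$, with one inequality strict. Hence $N=T-D$ is graded.
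\end{proof}

The stage then turns the $4r\lambda$ short steps into $\lambda$ steps that are $r$ times longer. This takes no products at all.

\begin{lemma}\label{lem:coarse}
Let $\pi_{k,j}=\binom{j-1}{k-1}r^{-k}(1-1/r)^{j-k}$. Then $\sum_{j\ge k}\pi_{k,j}=1$, and for $1\le k\le\lambda$,
\[
\Big\|Y_\Omega(r\tau)^k-\sum_{j=k}^{4r\lambda}\pi_{k,j}Y_\Omega(\tau)^j\Big\|\le4n\,2^{-\lambda}.
\]
\end{lemma}
\begin{proof}
Put $Y=Y_\Omega(\tau)$, whose powers have norm at most $4n$ by Proposition~\ref{prop:power}. From $I+r\tau A_\Omega=rY^{-1}-(r-1)I$ we obtain
\[
Y_\Omega(r\tau)^k=r^{-k}Y^k\big(I-(1-1/r)Y\big)^{-k}=\sum_{j\ge k}\pi_{k,j}Y^j.
\]
In independent trials with success probability $1/r$, the weight $\pi_{k,j}$ is the probability that the $k$-th success occurs at trial $j$. Let $R$ count the successes in the first $4r\lambda$ trials. The omitted weights sum to
\[
\Pr[R<k]\le2^\lambda\,\mathbb E\,2^{-R}=2^\lambda\Big(1-\frac1{2r}\Big)^{4r\lambda}\le2^\lambda e^{-2\lambda}\le2^{-\lambda}.\qedhere
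\]
\end{proof}

Algorithm~\ref{alg:mwf} chains these stages, with factors $r$ chosen so that the enlarged systems still form a batch. Its parameters are
\begin{equation}\label{eq:param}
\lambda=\lceil c\log n\rceil,\qquad
W=2^{\lfloor\log(n/(2^{16}\lambda^3))\rfloor},\qquad
g_0=\Big\lceil\tfrac12\log\frac{16\lambda W}{\eta}\Big\rceil,
\end{equation}
where $c$ is a large enough constant that depends only on $C$.

\begin{algorithm}[htb]
\caption{MWF$(A,\eta,\epsilon)$. Each ``for all'' is executed as one batch.}\label{alg:mwf}
\begin{algorithmic}[1]
\If{$n\eta<2^{23}\lambda^4$} \Return MFI$(A)$\label{ln:small}
\EndIf
\State $w\gets2^{-g_0}W$, \ $\tau\gets2^{-g_0}\cdot2/\eta$
\ForAll{$\omega\in\cP_w$}
\State $X_\omega\gets\mathrm{NS}\big(T_\omega(\tau,\lambda),\ (I-S_\lambda)^{-1}\otimes I,\ \lceil\log(2\lambda)\rceil\big)$\label{ln:init}
\EndFor
\While{$w<W$}
\State $r\gets2^{\lceil\log(W/w)/4\rceil}$
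\ForAll{$\Omega\in\cP_{rw}$}
\State $X\gets$ direct sum of copies of the $X_\omega$, one for each tile \Comment{Lemma~\ref{lem:wave}}
\State $Z\gets\mathrm{MRG}\big(T_\Omega(\tau,4r\lambda),X\big)$\label{ln:merge}
\State $V\gets\sum_{k=1}^\lambda S_\lambda^{k-1}\otimes\sum_{j=k}^{4r\lambda}\pi_{k,j}Z_{[j]}$ \Comment{Lemma~\ref{lem:coarse}}\label{ln:coarse}
\State $X_\Omega\gets\mathrm{NS}\big(T_\Omega(r\tau,\lambda),V,1\big)$\label{ln:refine}
\EndFor
\State $w\gets rw$, \ $\tau\gets r\tau$
\EndWhile
\State $X\gets\bigoplus_{\omega\in\cP_W}\tau\sum_{j=1}^\lambda(X_\omega)_{[j]}$\label{ln:sum}
\State $X\gets\mathrm{MRG}(A,X)$, with one level for each interval of $\cP_W$\label{ln:top}
\State \Return $\mathrm{NS}\big(A,X,\lceil\log(\lambda+\log(1/\epsilon))\rceil\big)$\label{ln:last}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $1/n\le\eta\le1$ and $0<\epsilon\le\frac12$. Suppose that $A\in\cD(n,\eta)$ is given with its entries rounded to working precision. With $t=\log(1/\epsilon)+O(\log n)$ bits, Algorithm~\ref{alg:mwf} returns $X$ with $\|X-A^{-1}\|\le\epsilon$, using
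\[
\tfrac12\log(n/\eta)+O\big(\log\log(n/\epsilon)\big)
\]
matrix products of size $n\times n$ and $O(n^2)$ linear operations per product. For $\Delta$-matrices one may take $\eta=1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{description}
\item[Complexity (MWF):] $\frac12\log n+O(\log\log n)$ matrix products of size $n\times n$, for $\Delta$-matrices and $\epsilon=n^{-O(1)}$.
\end{description}

\section{Optimality of the methods}

The lower bounds concern algorithms in the sense of Section~\ref{sec:model}, run in exact arithmetic. This covers every guarantee proved in our rounding model, since that model allows all errors to be zero.

\begin{theorem}\label{thm:lower}
Consider an algorithm that uses $m$ matrix products and outputs $X$.
\begin{enumerate}
\item[(a)] If $\|X-A^{-1}\|\le\epsilon\|A^{-1}\|$ for all $\Delta$-matrices, where $2^{1-n}\le\epsilon\le\frac18$, then
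$m\ge\frac12\log n+\frac12\log\log(1/\epsilon)-O(1)$.
\item[(b)] If $\max_{ij}|X_{ij}-(A^{-1})_{ij}|\le\frac18$ on $\cD(n,\eta)$, where $1/n\le\eta\le1$, then $m\ge\frac12\log(n/\eta)-O(1)$.
\item[(c)] If $\max_{ij}|X_{ij}-(A^{-1})_{ij}|\le\frac13$ on $\cD(n,1/n)$, then $m\ge\log(n-2)$.
\item[(d)] If $X=A^{-1}$ for all $\Delta$-matrices, then $m\ge\log(n-1)$.
\end{enumerate}
The bounds already hold for matrices \eqref{eq:delta} with $d=2$ and no decay, and for products of any size.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Combining part (a) with Theorem~\ref{thm:main} also determines the order of the second term.

\begin{corollary}
For large $n$ and $2^{1-n}\le\epsilon\le1/n$, the least number of $n\times n$ products that inverts all $\Delta$-matrices to relative error $\epsilon$ is $\frac12\log n+\Theta(\log\log(1/\epsilon))$.
\end{corollary}

Parts (c) and (d) have no hidden constants. For $n=16,32,64,128$, they show that the $4,5,6,7$ products of MFI are optimal among direct methods. If the learning rates range over $(0,2)$, these counts are optimal even at entrywise error $\frac13$.

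\section{Conclusion}

Inverting a delta-rule chunk matrix to inverse-polynomial accuracy takes $(\frac12+o(1))\log n$ matrix products, and $O(\log n)$ bits of precision are enough to attain this count. The saving over direct methods comes from dissipation, and it disappears as the learning rates approach $2$. We have not determined whether the $\log\log n$ term is needed at constant accuracy, or the best constant in front of $\log\log(1/\epsilon)$. It also remains to be seen how MFI behaves in half precision on accelerators.

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:mfi}}\label{app:mfi}

For an interval $\nu$ of levels, let $P_\nu$ be the coordinate projection onto the indices with those levels. Given a graded $H$ and a partition of the levels into groups $\nu_1<\dots<\nu_s$, define
\[
\Pi=(I+HP_{\nu_s})\cdots(I+HP_{\nu_1}).
\]

\paragraph{Exact iterations preserve $\Pi$.}
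Initially the groups are single levels. Since $P_aNP_b=0$ for levels $a\le b$, we have $M=(I+NP_1)\cdots(I+NP_h)$ and $(I+NP_a)^{-1}=I-NP_a$. Thus $\Pi=M^{-1}$ at the start. If an iteration pairs the groups $\nu<\mu$, then $EP_{\nu\cup\mu}=P_\mu HP_\nu$, and
\[
(I+HP_\mu)(I+HP_\nu)=I+(H+HE)P_{\nu\cup\mu}.
\]
This also holds for an unpaired last group, with $\mu$ empty. So replacing $H$ by $H+HE$ and passing to the coarser partition leaves $\Pi$ unchanged. After the last iteration, the first group contains the levels $1,\dots,h-1$. The columns of level $h$ vanish in any graded matrix, so at that point $\Pi=I+H$.

\paragraph{Partial products.}
Let $H$ be any graded matrix. The finite Neumann series shows that $(I+HP_\nu)^{-1}-I$ is graded and supported on the columns in $\nu$. Hence there is one graded matrix $N'$ with $(I+HP_\nu)^{-1}=I+N'P_\nu$ for every group $\nu$.

Let $\alpha$ be a union of consecutive groups, let $P=P_\alpha$, and let $\Pi_\alpha$ be the product of the corresponding factors of $\Pi$. When their inverses are multiplied in increasing order, all cross terms vanish. This gives $\Pi_\alpha^{-1}=I+N'P$, and in particular $\Pi^{-1}=I+N'$. Since $\Pi$ is block triangular and $\alpha$ is an interval, $P(I+N')P\cdot P\Pi P=P$. It follows that $(I+N'P)(I-N'P\Pi P)=I$, so $\Pi_\alpha=I-N'P\Pi P$. All eigenvalues of $\Pi$ equal one, so $\|\Pi\|,\|\Pi^{-1}\|\ge1$ and $\|N'\|\le2\|\Pi^{-1}\|$. Therefore
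\begin{equation}\label{eq:partial}
\|\Pi_\alpha-I\|\le2\kappa(\Pi),\qquad\|\Pi_\alpha\|\le3\kappa(\Pi).
\end{equation}
If $\alpha$ contains the last group, then $N'P=PN'P$. In this case $\Pi_\alpha=(I-P)+P\Pi P$, and $\|\Pi_\alpha\|\le\|\Pi\|$.

\paragraph{Errors.}
After each exact update, add the error $F$ to $H$ one group of columns at a time. With $m=\lceil\log(h-1)\rceil$, at most $2^{m-k}$ groups have nonzero columns after iteration $k$. There are thus at most $2^m-1<2h$ additions in total. We claim that, throughout,
\begin{equation}\label{eq:close}
\|\Pi-M^{-1}\|\le\frac1{2\|M\|}.
\end{equation}
This bound implies $\|\Pi\|\le2\|M^{-1}\|$, $\|\Pi^{-1}\|\le2\|M\|$ and $\kappa(\Pi)\le4\kappa$. Adding $FP_\nu$ to $H$ changes $\Pi$ by exactly $\Pi_{>\nu}FP_\nu\Pi_{<\nu}$, where the outer factors are the products over the later and the earlier groups. As long as \eqref{eq:close} holds, this change has norm at most
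\[
\|\Pi\|\cdot\varphi\cdot3\kappa(\Pi)\le24\kappa\|M^{-1}\|\varphi.
\]
The accumulated change is therefore at most $48h\kappa\|M^{-1}\|\varphi\le1/(2\|M\|)$. This proves \eqref{eq:close} by induction, together with the stated error bound. Finally, \eqref{eq:partial} for a single group gives $\|HP_\nu\|\le8\kappa$. Every column of $H$ thus has norm at most $8\kappa$, and $\|H\|_F\le8\kappa\sqrt p$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\delta=2^{-\lambda}\le n^{-c}$ and take $t=\lceil\log(1/\epsilon)\rceil+2\lambda$, so that $\um\le\epsilon\delta^2$. Every exponent written as $O(1)$ below is independent of $c$ and of the stage. We impose finitely many conditions of the form $n^{O(1)}\delta\le1$, and all of them hold once $c$ is large enough.

\paragraph{The case $n\eta<2^{23}\lambda^4$.}
By Proposition~\ref{prop:power}, $A$ is tame. So is its rounded version, whose inverse is within $n^{O(1)}\um$ of $A^{-1}$. By Theorem~\ref{thm:mfi}, line~\ref{ln:small} has error $n^{O(1)}\um\le\epsilon$. The number of products is at most
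\[
1+\log n=1+\tfrac12\log(n/\eta)+\tfrac12\log(n\eta)=\tfrac12\log(n/\eta)+O(\log\log n).
\]
From now on assume $n\eta\ge2^{23}\lambda^4$.

\paragraph{Parameters.}
By \eqref{eq:param}, $W>n/(2^{17}\lambda^3)\ge64\lambda/\eta$. Consequently
\begin{equation}\label{eq:g0}
2^{g_0}<8\sqrt{\lambda W/\eta}\le\min\big\{W,\sqrt{n/\eta}\big\},
\end{equation}
and the initial $w$ is a positive integer. A stage lowers the integer $g=\log(W/w)\ge1$ by $\log r=\lceil g/4\rceil\le g$. The new value is at most $3g/4$, and $g_0\le\log n$, so there are $O(\log\log n)$ stages. The values $\log r$ sum to $g_0$. The loop ends with $w=W$ and $\tau=2/\eta$, so $\tau\le2n$ at all times.

\paragraph{The batches fit.}
Put $w'=rw$. A stage works with $q\le2n/w'$ matrices of size at most $p=4r\lambda w'$. The condition of Lemma~\ref{lem:pack} holds if $2n/w'\le(n/(12r\lambda w'))^{3/2}$, that is, if $n/w'\ge6912\,r^3\lambda^3$. This is the case, because
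\[
w'r^3=w\,2^{4\lceil g/4\rceil}\le w\,2^{g+3}=8W\le\frac{n}{8192\,\lambda^3}.
\]
The same computation with $r=1$ covers line~\ref{ln:init}.

In particular, every matrix $T_\omega(\tau,J)$ that occurs has $J\le n$. By \eqref{eq:T} and Proposition~\ref{prop:power},
\[
\|T_\omega(\tau,J)\|\le2+4n^2,\qquad\|T_\omega(\tau,J)^{-1}\|\le4n^2.
\]
These matrices are therefore tame with absolute exponents. They are formed from the input by linear operations, with error $n^{O(1)}\um$.

\paragraph{The invariant.}
We show that whenever the loop condition is tested,
\begin{equation}\label{eq:inv}
\|X_\omega-T_\omega(\tau,\lambda)^{-1}\|\le\delta\qquad\text{for all }\omega\in\cP_w.
\end{equation}
In line~\ref{ln:init}, the residual of the initial guess is $-\tau(I-S_\lambda)^{-1}\otimes A_\omega$. Its norm is at most
\[
\tau\cdot\lambda\cdot2w=\frac{4\lambda W}{\eta\,4^{g_0}}\le\frac14.
\]
By Lemma~\ref{lem:ns}, the resulting error is $n^{O(1)}(2^{-2\lambda}+\um)\le n^{O(1)}\delta^2\le\delta$.

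Now assume \eqref{eq:inv} at the start of a stage. With $D$ as in Lemma~\ref{lem:wave}, the direct sum $X$ satisfies $\|X-D^{-1}\|\le\delta$, and $D$ is tame. Lemma~\ref{lem:merge} shows that line~\ref{ln:merge} has error $n^{O(1)}\delta$. By \eqref{eq:T}, this gives
\[
\|Z_{[j]}-Y_\Omega(\tau)^j\|\le n^{O(1)}\delta\qquad(1\le j\le4r\lambda).
\]
Each inner sum in line~\ref{ln:coarse} has at most $n$ terms, and its weights are nonnegative with total at most one. By Lemma~\ref{lem:coarse}, the computed $k$-th sum is within $n^{O(1)}\delta+4n\delta+n^{O(1)}\um$ of $Y_\Omega(r\tau)^k$. Summing over the $\lambda\le n$ block diagonals and using \eqref{eq:T} again,
\[
\|V-T_\Omega(r\tau,\lambda)^{-1}\|\le n^{O(1)}\delta.
\]
The residual of $V$ thus has norm at most $\theta=n^{O(1)}\delta\le\frac14$. By Lemma~\ref{lem:ns} with $k=1$, line~\ref{ln:refine} has error $n^{O(1)}(\delta^2+\um)\le\delta$. This restores \eqref{eq:inv}.

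\paragraph{The output.}
When the loop ends, $\eta\tau/2=1$. By \eqref{eq:power},
\[
\Big\|A_\omega^{-1}-\tau\sum_{j=1}^\lambda Y_\omega(\tau)^j\Big\|\le4n\tau\,2^{-\lambda}\le8n^2\delta.
\]
Together with \eqref{eq:inv}, this shows that line~\ref{ln:sum} computes $\bigoplus_\omega A_\omega^{-1}$ with error $n^{O(1)}\delta$. Both $A$ and $\bigoplus_\omega A_\omega$ are tame. By Lemma~\ref{lem:merge}, line~\ref{ln:top} computes $A^{-1}$ with error $n^{O(1)}\delta$, and so with a residual of norm at most $\frac14$. By Lemma~\ref{lem:ns}, the error after line~\ref{ln:last} is $n^{O(1)}(\epsilon\delta+\um)\le\epsilon$.

\paragraph{Cost.}
Line~\ref{ln:init} uses $O(\log\lambda)$ products. So does line~\ref{ln:top}, which has $\lceil n/W\rceil\le2^{17}\lambda^3$ levels. Line~\ref{ln:last} uses $O(\log\log(n/\epsilon))$ products. A stage uses at most
\[
\big(\lceil\log(5r-1)\rceil+2\big)+2\le\log r+7
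\]
products. All stages together use $g_0+O(\log\log n)$, and $g_0\le\frac12\log(n/\eta)$ by \eqref{eq:g0}.

A batch holds $qp^2\le n^2$ entries. Line~\ref{ln:coarse} takes $O(r\lambda^2w'^2)=O(p^2)$ linear operations for each $\Omega$, and the other linear steps take a constant number of operations per entry. There are thus $O(n^2)$ linear operations per product.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $n'=n-2$, and let $|x|$ be the number of ones in $x\in\{0,1\}^{n'}$. We use two published bounds on the degree of real polynomials.
\begin{enumerate}
\item[(F1)] A polynomial that is within $\epsilon'\in[2^{-n'},\frac13]$ of the OR function on $\{0,1\}^{n'}$ has degree $\Omega(\sqrt{n'\log(1/\epsilon')})$ \cite{bcwz,dewolf}.
\item[(F2)] Let $2\le k\le n'/2$. Suppose that a polynomial maps $\{0,1\}^{n'}$ into $[-\frac13,\frac43]$, is at most $\frac13$ on one of the layers $|x|=k-1$ and $|x|=k$, and is at least $\frac23$ on the other. Then its degree is $\Omega(\sqrt{(k-1)(n'-k+1)})$ \cite[Theorem 1.1]{nw}.
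\end{enumerate}

Linear operations do not raise the degree, and a product of any size at most doubles it. So $X_{n1}$ is a polynomial of degree at most $2^m$ in the entries of $A$.

Take no decay and keys $k_i\in\{e_1,e_2\}\subset\mathbb R^2$, with $k_1=k_n=e_1$. Let $z$ be the first column of $A^{-1}$, and let $s_i=z_1+\dots+z_i$. Forward substitution gives $z_1=1$, and $z_i=0$ whenever $k_i=e_2$. For $i>1$ with $k_i=e_1$, it gives $z_i=-\beta_is_{i-1}$, so that $s_i=(1-\beta_i)s_{i-1}$. Hence
\begin{equation}\label{eq:corner}
(A^{-1})_{n1}=-\beta_n\prod_{1<i<n,\ k_i=e_1}(1-\beta_i).
\end{equation}

\paragraph{(a)}
Set all $\beta_i=1$, and $k_{i+1}=(x_i,1-x_i)$ for $1\le i\le n'$. The entries of $A$ have degree at most two in $x$, so $X_{n1}$ has degree at most $2^{m+1}$. Up to a permutation, $A$ is a direct sum of at most two all-ones lower triangular matrices. Their inverses are bidiagonal with entries $\pm1$, so $\|A^{-1}\|\le2$. By \eqref{eq:corner}, $1+X_{n1}$ is within $2\epsilon$ of $\mathrm{OR}(x)$. Now (F1) gives $2^{m+1}=\Omega(\sqrt{n\log(1/\epsilon)})$.

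\paragraph{(b)}
If $\eta>\frac18$, use the instances of (a) and (F1) with $\epsilon'=\frac13$. Otherwise keep the same keys and set all $\beta_i=2-\eta$. By \eqref{eq:corner}, the polynomial $\frac12\big(1-X_{n1}/(2-\eta)\big)$ is within $\frac1{16}$ of $\frac12\big(1+(\eta-1)^{|x|}\big)$. Let $k=\lfloor1/(4\eta)\rfloor$. Then $2\le k\le n/4\le n'/2$ and $(1-\eta)^k\ge\frac34$. The polynomial takes values in $[-\frac1{16},\frac{17}{16}]$. Of the two layers $k-1$ and $k$, it is at most $\frac3{16}$ on the odd one and at least $\frac{13}{16}$ on the even one. Now (F2) gives $2^{m+1}=\Omega(\sqrt{n/\eta})$.

\paragraph{(c)}
Set all keys to $e_1$, $\beta_1=\beta_n=1$, and $\beta_{i+1}=\frac1n+(2-\frac2n)x_i$ for $1\le i\le n'$. The entries of $A$ are affine in $x$, and $(A^{-1})_{n1}=-(1-\frac1n)^{n'}(-1)^{|x|}$ has magnitude above $1/e>\frac13$. So $X_{n1}$ has the same sign as this entry, and $\sum_x(-1)^{|x|}X_{n1}(x)<0$. This sum vanishes for every polynomial of degree below $n'$. Hence $2^m\ge n-2$.

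\paragraph{(d)}
Set all keys to $e_1$ and let $\beta$ range over $(0,1]^n$. The entries of $A$ are affine in $\beta$, while \eqref{eq:corner} has degree $n-1$. Hence $2^m\ge n-1$.\qed

\end{document}
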